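# Counterfactual Image Editing with Shared Noise Preserves Only Orthogonal Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model can answer a counterfactual query by recovering the noise behind an image and replaying it under a new prompt. For the answer to be causally valid, the non-descendants of the edited feature must survive the replay. Pan and Bareinboim pursue this invariance by searching over prompt-mixing schedules. We ask which features a replay can preserve at all, and answer for the continuous-time DDPM sampler with an exact source denoiser and an arbitrary bounded image distribution. Whatever denoiser is used for the replay, the surviving features are exactly the functions of one linear projection of the image. This projection is independent of its orthogonal complement, and the edit merely translates it. Consequently, if some pair of denoisers performs an edit and its reverse validly, then swapping the prompts already does. Some three-variable causal models admit no valid replay under any rendering or autoencoder. We also determine the cost of approximate invariance for smooth features. For editors that hand a correctly distributed state to the target sampler at noise level $\sigma$, the optimal squared error is $(\kappa+o(1))\sigma^2$, where $\kappa$ is an optimal transport cost between feature Jacobians.

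## 1 Introduction

An image edit $do(\mathbf X=\mathbf x')$ should update the descendants of $\mathbf X$ and leave its non-descendants alone [10, 11]. Pan and Bareinboim [11] capture these requirements in the Backdoor Disentangled Causal Latent Space (BD-CLS). Their algorithm BD-CLS-Edit aims to extract such a space from a pre-trained DDPM [6]. It infers the sampler's noise and replays it through a modified sampler $\psi_\theta$, which mixes the two prompts as in [15]. The fourth step looks for a $\psi_\theta$ that generates the target distribution and keeps the non-descendants fixed. Soundness is proved on the premise that this step succeeds, and the authors note that the candidate class may be too small [11, App. E.6].

Earlier theory gives sufficient conditions and distance bounds. Scores decompose when the data are independent across orthogonal subspaces. Wang et al. [13] use this to learn editable representations, and Bradley et al. [2] use it to compose models. Wu and De la Torre [14] bound the distance between images generated from the same noise, and Zhang and Scott [16] show that sharing noise is greedily optimal for a local quadratic cost. The same coupling is a tool in stochastic localization [4, 1, 8]. To our knowledge, no earlier work determines what the two outputs of this coupling have in common, in the sense of Gács and Körner [5]. That question decides whether a BD-CLS can be extracted, and the next example shows that the answer can be negative.

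**Example 1.** An image shows the weather $X$, a person's age $N$, and possibly an umbrella $Y$. Only the weather is prompted. Age is a fair coin, independent of the weather. An old person carries an umbrella with probability $0.1$ in the sun and $0.8$ in the rain. For a young person the probabilities are $0.05$ and $0.4$. A BD-CLS exists: use as latent code the age and a uniform variable that decides the umbrella. Yet however the eight scenes are embedded in $\mathbb R^d$, no denoiser run on the noise of the sunny sampler both produces the rainy distribution and keeps the age. ■

Our contributions are:

1. We identify the features preserved by an arbitrary replay denoiser (Thm. 1). We deduce that orthogonal factorization, a sufficient condition in earlier work, is also necessary for extracting a BD-CLS (Thm. 2). Neither result assumes a density or a smooth feature.
2. We characterize the finite causal models for which some rendering makes extraction possible (Thm. 3).
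3. When extraction is impossible, we prove a positive error floor (Thm. 4). For smooth features we find the exact asymptotics of the optimal error (Thm. 5).

**Preliminaries.** Fix a value $\mathbf b$ of the backdoor set. Write $\mu=P^*(\mathbf I\mid \mathbf x,\mathbf b)$ and $\nu=P^*(\mathbf I\mid\mathbf x',\mathbf b)$ for the source and target laws, in pixel or autoencoder coordinates. Both are assumed to have compact support in $\mathbb R^d$. A *feature* is a Borel function of the image, and $h$ is the feature that lists the non-descendants. Every standard Borel space embeds in $[0,1]$, so we take $h$ to be $[0,1]$-valued except in Thm. 5. The orthogonal projection onto a subspace $V$ is $P_V$, and $\mu_V$ is the image of $\mu$ under it.

Time $t\in[0,\infty)$ is the signal-to-noise ratio, so the noise level is $\sigma=t^{-1/2}$. Define the posterior and the exact denoiser by

$$\mu_{t,z}(di)\propto e^{z\cdot i-t|i|^2/2}\mu(di),\qquad m_\mu(t,z)=\int i\,\mu_{t,z}(di).$$

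After a deterministic change of time and scale, the continuous-time DDPM sampler is [9]

$$dS_t=m_\mu(t,S_t)\,dt+dW_t,\qquad S_0=0,\qquad I=\lim_{t\to\infty}S_t/t\sim\mu. \tag{1}$$

Here $W$ is a Brownian motion in a filtration $(\mathcal F_t)$ that may contain extra independent randomness. Drawing $I\sim\mu$ and then drawing the noise from its posterior, as [11, Alg. 1] prescribes, gives the same joint law of $(I,W)$. Background is in App. A and proofs are in App. B.

## 2 Shared-Noise Editors and Orthogonal Factors

We consider two ways of replaying $W$.

**Definition 1 (Editors).** A *fixed editor* is a process

$$dS'_t=g(t,S'_t)\,dt+dW_t,\qquad S'_0=0,$$

whose output $I'=\lim_{t\to\infty} S'_t/t$ exists almost surely. The denoiser $g$ is Borel. On each bounded time interval, $g(t,0)$ is bounded and $g(t,\cdot)$ is uniformly Lipschitz. The editor is *conservative* if every $g(t,\cdot)$ is a gradient. The *prompt swap* is the editor $g=m_\nu$.

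An *adaptive editor* with hand-over time $T<\infty$ chooses any $\mathcal F_T$-measurable state $S'_T$. It then follows $dS'_t=m_\nu(t,S'_t)\,dt+dW_t$ and outputs $I'=\lim S'_t/t$. ■

In words, fixed editors include every prompt-mixing schedule, guidance schedule and fine-tuned network chosen independently of the image. Exact denoisers are gradients, so their time-dependent linear combinations are conservative. Adaptive editors may do anything with the source trajectory up to time $T$, such as injecting its attention maps or tuning a schedule to it.

**Definition 2 (Validity).** An editor is *valid* from $\mu$ to $\nu$ if $I'\sim\nu$ and $h(I')=h(I)$ almost surely. ■

These are the two constraints of [11, Eq. 5]. We impose the second for almost every noise path, as the disentanglement condition of a BD-CLS demands.

**Definition 3 (Orthogonal factor).** A subspace $V\subseteq\mathbb R^d$ is an *orthogonal factor* of $\mu$ if $P_VI$ and $P_{V^\perp}I$ are independent for $I\sim\mu$. It *carries* a feature $f$ if $f(I)$ is almost surely a Borel function of $P_VI$. ■

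## 3 Features That Survive an Edit

We first describe what one fixed editor preserves (Sec. 3.1). We then decide when a valid editor exists, in terms of the image laws (Sec. 3.2) and of the causal model (Sec. 3.3).

### 3.1 Rigidity of shared noise

**Theorem 1 (Rigidity).** *For every fixed editor there are an orthogonal factor $V$ of $\mu$ and a vector $c\in V$ such that:*

*(a) $P_VI'=P_VI+c$ almost surely;*

*(b) a feature $f(I)$ is almost surely a Borel function of $I'$ if and only if $V$ carries $f$;*

*(c) if the editor is conservative, then $V$ is also an orthogonal factor of the law of $I'$.* ■

In words, an editor that keeps even one bit of the image keeps an entire independent linear component containing that bit. If $\mu$ has no orthogonal factors besides $\{0\}$ and $\mathbb R^d$, each fixed editor either adds the same vector to every image or preserves no nonconstant feature.

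To see the idea, consider the posterior mean of a preserved feature given the noisy state. It must agree along the two trajectories. A burst of shared noise moves both states anywhere while barely changing their difference, so any randomness in that difference produces directions along which the posterior mean is constant. A bounded denoiser cannot rotate these directions over time. Hence a linear feature is preserved as well, and the same argument applied to linear features yields independence.

### 3.2 When a BD-CLS can be extracted

**Theorem 2 (Dichotomy).** *The following are equivalent.*

*(a) The prompt swap is valid from $\mu$ to $\nu$.*

*(b) Some conservative fixed editor is valid from $\mu$ to $\nu$.*

*(c) Some adaptive editor is valid from $\mu$ to $\nu$.*

*(d) Some fixed editor is valid from $\mu$ to $\nu$, and some fixed editor is valid from $\nu$ to $\mu$.*

*(e) There are a common orthogonal factor $V$ of $\mu$ and $\nu$, a vector $c\in V$ and a Borel map $\varphi$ such that $\nu_V$ is $\mu_V$ translated by $c$, and*

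$$h(i)=\varphi(P_Vi)\quad\mu\text{-a.s.},\qquad h(i)=\varphi(P_Vi-c)\quad\nu\text{-a.s.}\qquad ■$$

The implication (e)⇒(a) is the familiar decomposition of the score [13, 2]. The converses are the new content.

A BD-CLS supports edits in both directions, so (d) is the relevant condition for arbitrary networks. In our setting the search for $\psi_\theta$ is therefore either unnecessary or infeasible. Enlarging the candidate class from prompt schedules to all denoisers does not change this. For one-way edits, conservativity cannot be dropped (Ex. 3).

### 3.3 An obstruction at the generative level

Condition (e) depends on coordinates, so one might hope to meet it with a better autoencoder. Suppose the non-descendants $N$ and the descendants $Y$ take finitely many values, and $N$ has the same positive law under both prompts. Let $p_n$ and $q_n$ be the laws of $Y$ given $N=n$ under the source and target prompts. A *rendering* is an injective map from the values of $(\mathbf X,N,Y)$ into some $\mathbb R^d$. Write $p\cong p'$ if two probability vectors have the same nonzero entries up to order.

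**Theorem 3 (Rendering-free criterion).** *Some rendering satisfies the conditions of Thm. 2 if and only if there are probability vectors $\alpha$, $\beta$ and $(r_n)$ such that*

$$p_n\cong r_n\otimes\alpha\quad\text{and}\quad q_n\cong r_n\otimes\beta\qquad\text{for all }n. \tag{2}$$

*In particular, the entropy difference $\mathrm H(q_n)-\mathrm H(p_n)$ must not depend on $n$.* ■

To illustrate, let $Y$ be binary with all conditional probabilities in $(0,1)$. Then either $\alpha$ and $\beta$ are point masses, or every $r_n$ is. So the probability of the rarer outcome of $Y$ may depend on $\mathbf X$ or on $N$, but not on both. The causal guarantee of [11, Thm. 2] does cover descendants with an unprompted parent. The obstruction lies in realizing that latent space by noise replay.

## 4 The Cost of Approximate Invariance

For a given hand-over time and displacement budget, the failure in Thm. 2 cannot be optimized away.

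**Theorem 4 (Error floor).** *Suppose the conditions of Thm. 2 fail. For all $T,K<\infty$ there is $\delta>0$ such that every adaptive editor with hand-over time $T$ and $|S'_T-S_T|\le K$ satisfies*

$$P\big(h(I')\neq h(I)\big)+d_{\mathrm{TV}}\big(\mathrm{law}(I'),\nu\big)\ge\delta.\qquad ■$$

If all denoisers are bounded by $R$, then $K=2RT$ covers every non-anticipating way of mixing them before time $T$.

We next ask how fast the error can fall as the hand-over is delayed. Call an adaptive editor *calibrated* if $S'_T$ has the law of the exact sampler of $\nu$ at time $T$. This is the law on which the target denoiser is trained, and it guarantees $I'\sim\nu$.

**Theorem 5 (Optimal rate and constant).** *Let $\mu,\nu$ have continuous positive densities on compact smooth submanifolds $M,M'\subset\mathbb R^d$ without boundary. Let $h:\mathbb R^d\to\mathbb R^k$ be $C^1$, with the same law under $\mu$ and $\nu$. Put $J(i)=Dh(i)\Pi_i$, where $\Pi_i$ projects onto the tangent space of $M$ at $i$, and define $J'$ on $M'$ likewise. Assume $J$ and $J'$ have rank $k$ almost everywhere. Then*

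$$\lim_{T\to\infty}\;T\cdot\inf\,\mathbb E|h(I')-h(I)|^2\;=\;\kappa\;:=\;\min_{\pi}\int\|J(i)-J'(i')\|_F^2\,d\pi(i,i').$$

*The infimum is over calibrated editors with hand-over time $T$. The minimum is over couplings $\pi$ of $\mu$ and $\nu$ under which $h(i)=h(i')$ almost surely.* ■

In words, the couplings $\pi$ are the exactly invariant edits. The best shared-noise editor imitates the one that best aligns the gradients of the non-descendants, and it pays for the remaining misalignment.

**Example 2.** Let $\mu,\nu$ be uniform on concentric circles of radii $1$ and $\rho\ne1$, and let $h=\cos\vartheta$, where $\vartheta$ is the polar angle. Under any admissible coupling, $\|J-J'\|\ge|\sin\vartheta|\,|1-1/\rho|$, with equality when the angle is kept. Hence $\kappa=\frac12(1-1/\rho)^2$. Even a pure rescaling has a positive cost. ■

## 5 Conclusions

Replaying DDPM noise preserves exactly a translated orthogonal factor of the image distribution (Thm. 1). Within the editors studied here, a BD-CLS can be extracted only when the prompt swap already supplies one (Thm. 2), and some causal models exclude this under every rendering (Thm. 3). Otherwise invariance is approximate, with an error governed by the hand-over time and the geometry of the feature (Thms. 4 and 5).

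# Appendix

## A Background

We use the following standard description of (1) [3, 9]. The process $S$ has the law of $(t\tilde I+B_t)_{t\ge0}$, where $\tilde I\sim\mu$ and $B$ is an independent Brownian motion. The conditional law of $I$ given $\mathcal F_t$ is $\mu_{t,S_t}$.

Write $m=m_\mu$. For a Borel function $f$ bounded on the support of $\mu$, put

$$F(t,z)=\log\int e^{z\cdot i-t|i|^2/2}\mu(di),\qquad u_f(t,z)=\int f\,d\mu_{t,z}.$$

By compactness of the support, $F$ and $u_f$ are real-analytic on $\mathbb R\times\mathbb R^d$. The denoiser $m=\nabla F$ is bounded, and so is $\nabla^2F$, the covariance of $\mu_{t,z}$. Both $e^F$ and $u_fe^F$ are annihilated by $\partial_t+\frac12\Delta$. Hence

$$\partial_tu_f+\tfrac12\Delta u_f+m\cdot\nabla u_f=0. \tag{3}$$

The martingale $\mathbb E[f(I)\mid\mathcal F_t]=u_f(t,S_t)$ therefore has differential $\nabla u_f(t,S_t)\cdot dW_t$, and it converges to $f(I)$ in $L^2$.

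Finally, $(\mu_{T,a})_{s,z}=\mu_{T+s,a+z}$. This gives the *restart property*: given $(S_T,S'_T)=(a,a')$, the pair $(I,I')$ of an adaptive editor has the law of the prompt swap from $\mu_{T,a}$ to $\nu_{T,a'}$.

## B Proofs

Throughout, "factor" means orthogonal factor.

### B.1 Proof of Thm. 1

**Lemma 1.**

*(i) $V$ is a factor of $\mu$ if and only if $\nabla^2F(t,z)V\subseteq V$ for all $(t,z)$.*

*(ii) A factor $V$ carries a bounded $f$ if and only if $\nabla u_f(t,z)\in V$ for all $(t,z)$.*

*(iii) The measures $\mu$ and $\mu_{t,z}$ have the same factors. There is a smallest factor $V_0$ carrying $h$, and it is the same for all these measures.*

*Proof.* The weight $e^{z\cdot i-t|i|^2/2}$ and its reciprocal are each a positive function of $P_Vi$ times a positive function of $P_{V^\perp}i$. So $\mu$ and $\mu_{t,z}$ have the same factors and the same null sets.

(i) If $V$ is a factor, every covariance $\nabla^2F(t,z)$ is block diagonal. Conversely, block-diagonal Hessians give $F(0,z)=F(0,P_Vz)+F(0,P_{V^\perp}z)$, so the Laplace transform of $\mu$ factorizes.

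(ii) If the factor $V$ carries $f$, then $u_f(t,z)$ depends on $z$ only through $P_Vz$. Conversely, suppose $u_f(0,z)=u_f(0,P_Vz)$. By independence,

$$\mathbb E[f(I)e^{z\cdot I}]=\mathbb E[f(I)e^{P_Vz\cdot I}]\;\mathbb E[e^{P_{V^\perp}z\cdot I}]=\mathbb E\big[\mathbb E[f(I)\mid P_VI]\,e^{z\cdot I}\big].$$

Uniqueness of Laplace transforms gives $f(I)=\mathbb E[f(I)\mid P_VI]$.

(iii) The conditions in (i) and (ii) are stable under intersection, so $V_0$ exists. The rest follows from the first paragraph. □

The next lemma is where boundedness of the images is essential.

**Lemma 2 (Constant directions do not rotate).** *Let $u=u_f$ and $L_t=\{e: e\cdot\nabla u(t,z)=0\text{ for all }z\}$. For all $t$ outside a discrete set, $L_t$ is orthogonal to $\nabla u(s,z)$ for every $(s,z)$.*

*Proof.* By analyticity in $z$, $L_t$ is the kernel of the matrix $\int_{|z|\le1}\nabla u\,\nabla u^\top dz$. This matrix is analytic in $t$, so its rank is constant outside a closed discrete set. Work on an open interval that avoids this set. There the orthogonal projection $Q(t)$ onto $L_t$ is smooth.

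Fix $e_0$ and put $e(t)=Q(t)e_0$. Differentiating $e(t)\cdot\nabla u(t,z)=0$ in $t$ gives

$$\dot e\cdot\nabla u+e\cdot\nabla\partial_tu=0.$$

Now fix $t$ and differentiate (3) in the spatial direction $e=e(t)$. Since $\partial_eu(t,\cdot)\equiv0$, we get $e\cdot\nabla\partial_tu+(\partial_em)\cdot\nabla u=0$. Therefore

$$\dot e\cdot\nabla u=(\partial_em)\cdot\nabla u.$$

The gradient $\nabla u(t,\cdot)$ is constant along each line $z+\mathbb Re$. Integrating along such a line,

$$r\;\dot e\cdot\nabla u(t,z)=\big(m(t,z+re)-m(t,z)\big)\cdot\nabla u(t,z)\qquad(r\in\mathbb R).$$

The right side is bounded in $r$, so $\dot e\in L_t$.

As $e_0$ is arbitrary, $\dot Q=Q\dot Q$. Transposing gives $\dot Q=\dot QQ$. Differentiating $Q^2=Q$ then gives $\dot Q=2\dot Q$, so $L_t$ is constant on the interval. For $e$ in this subspace, the analytic function $e\cdot\nabla u$ vanishes on an open set, hence everywhere. □

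For a fixed editor, put $D_t=S'_t-S_t$ and define the subspace

$$V=\{e\in\mathbb R^d:\ e\cdot D_t\text{ is almost surely constant for each }t\ge0\}.$$

The next lemma uses a support argument in the style of [12].

**Lemma 3.** *If $f$ is bounded and $f(I)=f'(I')$ almost surely for some Borel $f'$, then $\nabla u_f(s,z)\in V$ for all $(s,z)$.*

*Proof.* Write $u=u_f$. By truncation we may take $f'$ bounded.

**Step 1: the posterior means agree.** Let $Z$ solve the editor's equation from state $z$ at time $t$. Let $v(t,z)$ be the expectation of $f'(\lim_r Z_r/r)$, read as $0$ where the limit does not exist. Conditioning $f(I)=f'(I')$ on $\mathcal F_t$ gives

$$u(t,S_t)=v(t,S_t+D_t)\quad\text{a.s.} \tag{4}$$

The function $v(t,\cdot)$ is continuous. Indeed, $Z_r+(t+1-r)_+(z'-z)$ starts at $z'$ and equals $Z_r$ after time $t+1$. It solves the editor's equation with an extra adapted drift on $[t,t+1]$ of size at most $(1+\Lambda)|z-z'|$, where $\Lambda$ is the Lipschitz constant of $g$ there. Girsanov's theorem and Pinsker's inequality give

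$$|v(t,z)-v(t,z')|\le\|f'\|_\infty(1+\Lambda)|z-z'|.$$

**Step 2: displacements are periods.** Fix $t>0$. For a continuous path $\omega:[0,t]\to\mathbb R^d$ with $\omega_0=0$, let $D(\omega)$ solve

$$D_r=\int_0^r\big[g(q,\omega_q+D_q)-m(q,\omega_q)\big]\,dq .$$

Then $D_t=D_t(S)$, and Grönwall's inequality gives

$$|D_t(\omega)-D_t(\tilde\omega)|\le C_t\int_0^t|\omega_q-\tilde\omega_q|\,dq. \tag{5}$$

The law of $S$ on $[0,t]$ is equivalent to Wiener measure, so it has full support. By continuity, (4) extends to $u(t,\omega_t)=v(t,\omega_t+D_t(\omega))$ for every $\omega$.

Given $\omega$ and $z$, replace $\omega$ on $[t-\varepsilon,t]$ by the segment from $\omega_{t-\varepsilon}$ to $z$. Letting $\varepsilon\to0$ and using (5),

$$u(t,z)=v(t,z+D_t(\omega))\qquad\text{for all }z\text{ and all }\omega .$$

Comparing $\omega$ with the zero path shows that $D_t(\omega)-D_t(0)$ is a period of $u(t,\cdot)$.

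The periods form a closed subgroup of $\mathbb R^d$. Its identity component is the largest subspace it contains, namely $L_t$. The curve $\lambda\mapsto D_t(\lambda\omega)-D_t(0)$ is continuous, consists of periods and starts at $0$. Hence $D_t(\omega)-D_t(0)\in L_t$.

**Step 3: conclusion.** Let $e=\nabla u(s,z)$. By Step 2 and Lemma 2, $e\cdot D_t=e\cdot D_t(0)$ for all $t$ outside a discrete set. Both sides are continuous in $t$, so $e\in V$. □

*Proof of Thm. 1.* The function $\delta(t)=P_VD_t$ is deterministic. So $P_V(I'-I)=\lim\delta(t)/t$ is a constant $c$, which proves (a).

For $e\in V$, the feature $f(i)=e\cdot i$ is bounded on the support of $\mu$, and by (a) it is a function of $I'$. Since $\nabla u_f=\nabla^2F\,e$, Lemma 3 gives $\nabla^2F(t,z)V\subseteq V$. By Lemma 1(i), $V$ is a factor of $\mu$.

In (b), we may take $f$ to be $[0,1]$-valued. Necessity follows from Lemmas 3 and 1(ii), and sufficiency from (a).

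For (c), note that $P_Vm(t,z)$ depends on $z$ only through $P_Vz$. Differentiating $\delta$ shows that for almost every $t$, almost surely,

$$P_Vg(t,S'_t)=P_Vm(t,S'_t-\delta(t))+\dot\delta(t).$$

The variable $S'_t$ has full support, because the solution map $W\mapsto S'$ is a continuous surjection of path space. So for almost every $t$, $P_Vg(t,z)$ depends only on $P_Vz$.

If $g(t,\cdot)$ is a gradient, its potential is then a function of $P_Vz$ plus a function of $P_{V^\perp}z$. The editor's equation decouples, so $P_VS'$ is a function of $P_VW$ and $P_{V^\perp}S'$ is a function of $P_{V^\perp}W$. These are independent. □

### B.2 Proof of Thm. 2

**(e)⇒(a).** Since $V$ is a common factor and $\nu_V$ is a translate of $\mu_V$,

$$P_Vm_\nu(t,z)=P_Vm_\mu(t,z-tc)+c,$$

and both sides depend only on $P_Vz$. Pathwise uniqueness gives $P_VS'_t=P_VS_t+tc$. Thus $I'\sim\nu$ and $h(I')=\varphi(P_VI'-c)=\varphi(P_VI)=h(I)$.

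Condition (e) is symmetric in $\mu$ and $\nu$, so it also implies (d). Clearly (a) implies (b) and (c). It remains to derive (e) from each of (b), (c) and (d).

**(b)⇒(e).** Thm. 1 gives a common factor $V$ with $P_VI'=P_VI+c$ and $h(I)=\varphi(P_VI)$. Then $h(I')=h(I)=\varphi(P_VI'-c)$.

**(c)⇒(e).** By the restart property, for almost every value $(a,a')$ of $(S_T,S'_T)$, the prompt swap from $\mu_{T,a}$ to $\nu_{T,a'}$ preserves $h$. Thm. 1 gives a common factor $V=V(a,a')$ of these two measures that carries $h$ and on which the edit is a translation. By Lemma 1(iii), $V\supseteq V_0$.

Under $\mu_{T,a}$, the components in $V_0$ and $V\cap V_0^\perp$ are independent. By translation, the same holds under $\nu_{T,a'}$, where the pair is also independent of the component in $V^\perp$. So $V_0$ is a factor of $\nu_{T,a'}$, and hence of $\nu$.

Given $(a,a')$, the vector $P_{V_0}(I'-I)$ is a constant $c(a,a')$. Tilting does not change supports, so

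$$\operatorname{supp}\nu_{V_0}=\operatorname{supp}\mu_{V_0}+c(a,a').$$

At most one translation maps one nonempty compact set onto another. So $c(a,a')$ is a single vector $c$, and $P_{V_0}I'=P_{V_0}I+c$ holds unconditionally. Since $I'\sim\nu$ and $h(I')=h(I)$, condition (e) holds with $V_0$.

**(d)⇒(e).** Let $(H,Z)$ be $(h(I),I-\mathbb EI)$ for $I\sim\mu$, and define $(H',Z')$ from $\nu$ likewise. Applying Thm. 1 in each direction gives orthogonal projections $P$ and $Q$ such that:

- $PZ$ is independent of $Z-PZ$, $H$ is a function of $PZ$, and $(H,PZ)\overset d=(H',PZ')$;
- $QZ'$ is independent of $Z'-QZ'$, $H'$ is a function of $QZ'$, and $(H,QZ)\overset d=(H',QZ')$.

Let $U$ be the intersection of the ranges of $P$ and $Q$. For a bounded Borel $\phi$, put

$$R(z)=\frac{\mathbb E[\phi(H,P_UZ)\,e^{z\cdot Z}]}{\mathbb E[e^{z\cdot Z}]},$$

and define $R'$ from $(H',Z')$. Using independence and equality in law alternately,

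$$R(z)=R(Pz)=R'(Pz)=R'(QPz)=R(QPz).$$

By von Neumann's theorem on alternating projections, $(QP)^n\to P_U$. Hence $R(z)=R(0)$ for all $z\in U^\perp$.

As $\phi$ is arbitrary, $(H,P_UZ)$ is independent of $P_{U^\perp}Z$. So $U$ is a factor of $\mu$, and $H=\mathbb E[H\mid Z]=\mathbb E[H\mid P_UZ]$ is a function of $P_UZ$. By symmetry, $U$ is a factor of $\nu$. Finally $(H,P_UZ)\overset d=(H',P_UZ')$, which gives (e) with $U$. □

### B.3 Proof of Thm. 3 and Ex. 1

Suppose a rendering satisfies (e). Take $\alpha=\mu_{V^\perp}$, $\beta=\nu_{V^\perp}$ and $r_n=\mu_V(\cdot\mid\varphi=n)$. Given $N=n$, the image has law $r_n\otimes\alpha$ under $\mu$, and a translate of $r_n\otimes\beta$ under $\nu$. Given the prompt and $n$, the image is an injective function of $Y$. This proves (2).

Conversely, assume (2). Identify the positive-probability values of $Y$ given $(\mathbf x,n)$ with pairs $(j,l)$ of positive integers distributed as $r_n\otimes\alpha$. Do the same for $(\mathbf x',n)$ with $r_n\otimes\beta$. Choose distinct reals $a_{n,j}$. Render source scenes at $(a_{n,j},l)\in\mathbb R^2$, target scenes at $(a_{n,j},-l)$, and null scenes at distinct unused points. Then (e) holds for the first coordinate axis with $c=0$.

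Under (2), the entropy difference equals $\mathrm H(\beta)-\mathrm H(\alpha)$ for every $n$. □

In Ex. 1, even a one-way, non-conservative fixed editor fails. Suppose one is valid, and let $V$ be given by Thm. 1. The law $\mu=\mu_V\otimes\mu_{V^\perp}$ has four atoms and $V$ carries $N$, so $\mu_V$ has two or four atoms.

If it has two, then $p_{\rm old}\cong\mu_{V^\perp}\cong p_{\rm young}$, which is false. If it has four, then $I$ is a function of $I'$. As $\nu$ also has four atoms, this forces $\mu\cong\nu$. But their masses are $(0.05,0.45,0.025,0.475)$ and $(0.4,0.1,0.2,0.3)$. □

### B.4 Proof of Thm. 4

Let $\mathcal C$ be the set of laws $\pi$ of pairs $(a,a')$ with $a\sim\mathrm{law}(S_T)$ and $|a-a'|\le K$. This set is weakly compact. Its members are exactly the laws of $(S_T,S'_T)$ for the editors in the theorem, since an editor can draw $S'_T$ from any kernel given $S_T$.

Let $u,u'$ be the posterior means of $h$ under $\mu,\nu$. By $L^2$ martingale convergence,

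$$\ell(a,a'):=\mathbb E_{a,a'}|h(I)-h(I')|^2=\sup_{t\ge T}\ \mathbb E_{a,a'}|u(t,S_t)-u'(t,S'_t)|^2,$$

where the processes start from $(a,a')$ at time $T$. Each term in the supremum is continuous in $(a,a')$, so $\ell$ is lower semicontinuous.

The output law $\int\nu_{T,a'}\,d\pi$ is weakly continuous in $\pi$, and total variation is weakly lower semicontinuous. Therefore

$$\pi\mapsto\int\ell\,d\pi+d_{\rm TV}\Big(\int\nu_{T,a'}\,d\pi,\ \nu\Big)$$

attains a minimum $\delta$ on $\mathcal C$. If $\delta=0$, the minimizer is a valid adaptive editor, contrary to assumption. Since $h\in[0,1]$, we have $P(h(I')\ne h(I))\ge\int\ell\,d\pi$, and the claim follows. □

### B.5 Proof of Thm. 5

Let $u,u'$ be the posterior means of $h$ under $\mu,\nu$, and let $Du,Du'$ be their Jacobians in $z$.

**Lemma 4.** *Let $i\sim\mu$ and $\xi\sim\mathcal N(0,\mathrm{Id})$ be independent, and put $z=ti+\sqrt t\,\xi$. As $t\to\infty$, in $L^2$,*

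$$\sqrt t\,\big(u(t,z)-h(i)\big)\to J(i)\xi,\qquad t\,Du(t,z)\to J(i).$$

*The same holds for $\nu$, $u'$ and $J'$.*

*Proof.* Fix $(i,\xi)$, let $j\sim\mu_{t,z}$, and put $w=\sqrt t(j-i)$. The law of $w$ is proportional to $e^{\xi\cdot w-|w|^2/2}$ times the image of $t^{\dim M/2}\mu$ under $j\mapsto w$. That image converges vaguely to a positive multiple of Lebesgue measure on the tangent space at $i$. It gives mass $O(r^{\dim M})$ to balls of radius $r$, uniformly in $t$. So $w$ converges to $\mathcal N(\Pi_i\xi,\Pi_i)$ in law and in all moments.

Put $\eta=\sqrt t(h(j)-h(i))$. Then $\eta=Dh(i)w+o(1)$ locally uniformly in $w$, and $|\eta|\le C|w|$. The two quantities in the lemma are the posterior mean of $\eta$ and the posterior covariance of $\eta$ with $w$. They converge pointwise to the stated limits.

When $(i,\xi)$ is random, $i$ and $j$ have the same conditional law given $z$. So $\sqrt t(z/t-i)$ and $\sqrt t(z/t-j)$ are both standard Gaussian. Their difference $w$ has every moment bounded uniformly in $t$. By Jensen's inequality both quantities are bounded in $L^4$, which gives convergence in $L^2$. □

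The next fact is probably known, and we include its short proof.

**Lemma 5.** *Let $(H,\zeta)\in\mathbb R^k\times\mathbb R^k$ be square integrable, with a density satisfying $q(y,z)=q(y,-z)$. Then $W_2(\mathrm{law}(H),\mathrm{law}(H+\sigma\zeta))=o(\sigma)$ as $\sigma\to0$.*

*Proof.* The function $q_\sigma(y,z)=\min\{q(y,z),q(y+\sigma z,z)\}$ is invariant under the volume-preserving involution $(y,z)\mapsto(y+\sigma z,-z)$. So $y$ and $y+\sigma z$ have the same distribution under $q_\sigma$, and this mass can stay in place. Moving the remaining mass from $y$ to $y+\sigma z$ costs

$$\sigma^2\int|z|^2\int\big(q(y,z)-q(y+\sigma z,z)\big)_+\,dy\,dz .$$

The inner integral is at most the density of $\zeta$ at $z$. It tends to $0$ for almost every $z$, by continuity of translations in $L^1$. Dominated convergence finishes the proof. □

**An expansion of the error.** For any adaptive editor, the Itô isometry gives

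$$\mathbb E|h(I)-h(I')|^2=\mathbb E|u(T,S_T)-u'(T,S'_T)|^2+\int_T^\infty\mathbb E\|Du(t,S_t)-Du'(t,S'_t)\|_F^2\,dt .$$

If the editor is calibrated, then for $t\ge T$ each of $(S_t,I)$ and $(S'_t,I')$ has the law considered in Lemma 4. So $tDu(t,S_t)-J(I)$ and $tDu'(t,S'_t)-J'(I')$ tend to $0$ in $L^2$, at a rate that does not depend on the editor. Since $T\int_T^\infty t^{-2}dt=1$,

$$T\,\mathbb E|h(I)-h(I')|^2=T\,\mathbb E|u(T,S_T)-u'(T,S'_T)|^2+\mathbb E\|J(I)-J'(I')\|_F^2+o(1), \tag{6}$$

uniformly over calibrated editors.

**Lower bound.** Take calibrated editors with $T\to\infty$ along which the left side of (6) has a finite limit. Along a subsequence, the laws of $(I,I')$ converge weakly to a coupling $\pi$ of $\mu$ and $\nu$. Since $\mathbb E|h(I)-h(I')|^2\to0$, we have $h(i)=h(i')$ $\pi$-almost surely. As $J$ and $J'$ are continuous, (6) shows that the limit is at least $\kappa$.

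**Upper bound.** The admissible couplings form a weakly compact set. It is nonempty because $h$ has the same law under $\mu$ and $\nu$. Let $\pi$ attain $\kappa$.

Fix $\varepsilon>0$. Partition $M\times M'$ into finitely many Borel product cells $C$, on each of which $\|J(i)-J'(i')\|_F^2$ oscillates by at most $\varepsilon$. For $\pi(C)>0$, let $\mu_C,\nu_C$ be the marginals of $\pi(\cdot\mid C)$. The feature $h$ has the same law $\lambda_C$ under both.

Put $\sigma=T^{-1/2}$. Let $i\sim\mu_C$ and let $\xi$ be an independent standard Gaussian. Since $\mu_C\ll\mu$ and $h|_M$ is a submersion almost everywhere, $h(i)$ has a density. Given $i$, the vector $J(i)\xi$ is a nondegenerate centered Gaussian. So $(h(i),J(i)\xi)$ satisfies the hypotheses of Lemma 5, and the law of $h(i)+\sigma J(i)\xi$ is within $o(\sigma)$ of $\lambda_C$ in $W_2$. The same holds for $(i',\xi')$ built from $\nu_C$.

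Glue these couplings through $\lambda_C$, and mix over the cells with weights $\pi(C)$. This gives a random vector $(i,\xi,i',\xi')$ such that:

- $(i,\xi)\sim\mu\otimes\mathcal N(0,\mathrm{Id})$ and $(i',\xi')\sim\nu\otimes\mathcal N(0,\mathrm{Id})$;
- $(i,i')$ lies in each cell $C$ with probability $\pi(C)$;
- $\mathbb E|h(i)+\sigma J(i)\xi-h(i')-\sigma J'(i')\xi'|^2=o(\sigma^2)$.

Give $(S_T,S'_T)$ the law of $(Ti+\sqrt T\xi,\ Ti'+\sqrt T\xi')$. This defines a calibrated editor. By Lemma 4 and the third property, the first term on the right of (6) tends to $0$.

The output $I$ and the auxiliary point $i$ are both within $O(\sigma)$ of $S_T/T$ in $L^2$. The same holds for $I'$, $i'$ and $S'_T/T$. By uniform continuity of $J,J'$ and the second property, the second term has limit superior at most $\kappa+\varepsilon$. Let $\varepsilon\to0$. □

## C Further Discussions and Examples

### C.1 The role of the assumptions

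**Example 3 (A one-way edit).** Let $\mu$ be uniform on $(\pm1,0)$, let $\nu$ be uniform on $\pm(1,1)$, and let $h$ record the sign of the first coordinate. Then $m_\mu=(\tanh z_1,0)$. The non-conservative editor $g=(\tanh z_1,\tanh z_1)$ outputs $I'=(I_1,I_1)$, so it is valid. For these two-point laws, condition (e) would force $\nu$ to be a translate of $\mu$, which it is not. So Thm. 2(b) needs conservativity, and by Thm. 2(d) no fixed editor is valid from $\nu$ to $\mu$. ■

**Example 4 (Unbounded images).** Let $\mu=\mathcal N(0,\Sigma)$ on $\mathbb R^2$, where $\Sigma$ has distinct positive eigenvalues, and let $\ell\neq0$ not be an eigenvector. Here $m_\mu(t,z)=A_tz$ with $A_t=(\Sigma^{-1}+t\,\mathrm{Id})^{-1}$. Let $n_t$ be a smooth unit normal to $A_t\ell$, and take

$$g(t,z)=A_tz+\mathbf 1[t\le1]\,(n_t\cdot z)\,n_t .$$

Since $\dot A_t=-A_t^2$, we have $A_t\ell\cdot D_t=0$ for all $t$. So $\ell\cdot I'=\ell\cdot I$, and the only factor carrying this feature is $\mathbb R^2$.

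Solving the linear equation for $D$ gives $I'-I=A_1n_1\int_0^1k(r)\,n_r\cdot S_r\,dr$ for a positive function $k$. This is not constant. So Thm. 1 fails if the assumption of compact support is simply removed. ■

### C.2 Limitation

The results are theoretical. They concern the continuous-time DDPM sampler with exact denoisers, matching the perfect-model assumption of [11, App. B.3]. They do not cover finite-step or deterministic samplers.

We analyze the posterior sampling of noise specified in [11, Alg. 1]. The inversion of [7], used in that paper's implementation, produces noise maps that are not independent standard Gaussians and falls outside our model.

We also exclude editors that see the clean source image in advance or read the source trajectory forever. Some such restriction is needed: the drift $\Psi(m_\mu(t,S_t))$ outputs $\Psi(I)$ for any continuous map $\Psi$.

Finally, the constant in Thm. 4 is not explicit, and Thm. 5 asserts optimality only among calibrated editors.
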